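# L_1 Regularized Linear Temporal Difference Learning in Nearly Optimal Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

One reason to use L_1 regularization in online reinforcement learning is to save memory. We determine how much can be saved, and at what cost in samples, up to logarithmic factors and for every fixed discount factor. The features need only have bounded Euclidean norm; they may be arbitrarily many and arbitrarily correlated. For weights of bounded L_1 norm, we describe a one-pass temporal difference algorithm that reaches error $\epsilon$ with $\tilde O(1/\epsilon)$ bits and $\tilde O(1/\epsilon^3)$ transitions. That many bits are needed just to write down the answer, and that many transitions are needed even with unlimited memory. Soft-thresholded TD and feature hashing require quadratically more memory. If the features are bounded only in a $p$-norm with $p>2$, no algorithm meets both the description-length limit and the sample limit.

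## 1 Introduction

L_1 regularization is a standard way to select features for value function approximation. Kolter and Ng [10] defined an L_1 regularized temporal difference (TD) fixed point, and batch methods of this kind now have statistical guarantees [5, 7]. Painter-Wakefield and Parr [15] brought the idea online by combining TD with soft-thresholding. Following Langford et al. [11], they pointed to memory as a reason for doing so: with an architecture such as tile coding, a learner could store just the features whose weights are non-zero. They illustrated the tradeoff between sparsity and accuracy experimentally.

The best possible tradeoff is not obvious. A batch method can examine every feature before choosing a few. An online method with little memory must collect evidence about features that it is not storing, and that evidence changes whenever the other weights change. For dense features this difficulty is known to force a choice between memory and samples [16, 17].

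In this paper we show that no such choice is necessary under the usual normalization of linear TD, $\|\varphi(s)\|_2\le 1$. Suppose that the value function has weights of L_1 norm at most $B$, and that its TD errors are bounded by $\nu$. Our algorithm reaches root mean square error $\epsilon$ using

$$\tilde O\left(\frac{B}{\epsilon\sqrt{1-\gamma}}\right)\text{ bits}\qquad\text{and}\qquad \tilde O\left(\frac{\nu^2B}{(1-\gamma)^2\epsilon^3}+\frac{B^2}{(1-\gamma)\epsilon^2}\right)\text{ transitions.}$$

The number of features enters only through logarithms. No eigenvalue or incoherence condition is required, and the guarantee extends to value functions that the features do not represent exactly. To our knowledge the result is new even for $\gamma=0$, where it concerns least-squares regression.

We complement the algorithm with lower bounds. Every method needs on the order of $B/\epsilon$ bits and $\nu^2B/((1-\gamma)^2\epsilon^3)$ transitions. Soft-thresholded TD with any constant step size and threshold needs on the order of $B^2/\epsilon^2$ weights, as does feature hashing. Finally, the Euclidean normalization cannot be weakened to any larger $p$-norm. We do not determine whether the factor $1/\sqrt{1-\gamma}$ in memory, or the lower-order sample term, is necessary.

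## 2 Background and Notation

In this section we review Markov reward processes and L_1 constrained approximation, and we describe the memory model.

### 2.1 Markov Reward Processes

Let $(S,P,R,\gamma)$ be a Markov reward process with $0\le\gamma<1$ and stationary distribution $\sigma$. Its value function $V$ is the fixed point of $Tf=R+\gamma Pf$. We write $\langle\cdot,\cdot\rangle_\sigma$ and $\|\cdot\|_\sigma$ for the inner product and norm of $L_2(\sigma)$. The symbol $E_\sigma$ averages over a state $s\sim\sigma$ with everything else held fixed.

A *transition* is a triple $(s,r,s')$ with $s\sim\sigma$, $s'\sim P(\cdot|s)$ and $E[r|s]=R(s)$. The TD error of a function $f$ is

$$\delta(f)=r+\gamma f(s')-f(s).$$

Its conditional mean given $s$ is $(Tf-f)(s)$. We split it as $\delta(f)=\xi-\Delta(f)$, where

$$\xi=\delta(V),\qquad \Delta(f)=(f-V)(s)-\gamma(f-V)(s').$$

Thus $E[\xi|s]=0$. We measure progress by

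$$Q(f)=\langle f-V,\ (I-\gamma P)(f-V)\rangle_\sigma .$$

The following facts are standard in on-policy analysis [21].

**Lemma 1** *For all $f,g\in L_2(\sigma)$,*

$$(1-\gamma)\|f-V\|_\sigma^2\le Q(f),\qquad \|Tf-f\|_\sigma^2\le E\,\Delta(f)^2\le 2Q(f),\tag{1}$$

$$\langle g-f,\ Tf-f\rangle_\sigma\ge \tfrac12Q(f)-\|g-V\|_\sigma^2.\tag{2}$$

PROOF Let $e=f-V$. Stationarity gives $\|Pe\|_\sigma\le\|e\|_\sigma$ and $E\,\Delta(f)^2=2Q(f)-(1-\gamma^2)\|e\|_\sigma^2$. Together with Jensen's inequality, these prove (1). The left side of (2) equals $Q(f)+\langle g-V,Tf-f\rangle_\sigma$. This is at least $Q(f)-\|g-V\|_\sigma\sqrt{2Q(f)}$, which is at least the right side. □

### 2.2 L_1 Constrained Approximation

Let $\varphi(s)=(\varphi_1(s),\dots,\varphi_k(s))$ be the feature vector, and let $\Phi w$ be the function $s\mapsto w^T\varphi(s)$. We use the constrained form of L_1 regularization, with approximation error

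$$\mathcal E=\min_{\|u\|_1\le B}\|\Phi u-V\|_\sigma^2.$$

In particular, we compete with every L_1 regularized fixed point whose weights have norm at most $B$.

It is useful to know how sparse an answer can be. Suppose $\|\varphi(s)\|_2\le1$, and keep the weights of the $M$ features of largest norm. Every other feature has $\|\varphi_i\|_\sigma\le1/\sqrt M$. Sampling $M$ of the others in proportion to $|u[i]|$ gives an unbiased approximation of $\Phi u$ with mean squared error at most $B^2/M^2$. This is Maurey's argument, with a refinement in the spirit of Makovoz [14]. It requires knowing $u$ in advance, and our goal is to reach the same accuracy while learning.

### 2.3 Memory and Sketches

An algorithm sees each transition once and can compute the features of the two states in it. Its *memory* is the number of bits it retains between transitions. Its output must be determined by its final memory and its random seed. Our algorithm is charged for the random bits it stores, while our lower bounds allow unlimited free randomness.

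Let $n$ be the number of transitions, and put $\Lambda=\lceil2\log_2(2kn)\rceil$. The letters $C,c$ denote positive absolute constants that may change between lines. We use two published results.

*CountSketch* [3]. There is a random linear sketch, stored in $O(M\Lambda)$ counters and $O(\Lambda)$ pairwise independent hash functions, with the following property. For each fixed $x\in\mathbb R^k$, the decoded vector $\hat x$ satisfies

$$\|\hat x-x\|_\infty\le\|x\|_2/\sqrt M\tag{3}$$

with probability at least $1-n^{-2}$. Coordinates can be decoded one at a time, and $\|\hat x\|_\infty\le\|x\|_1$ always.

*Matrix Chernoff bound* [20]. Let $Y_j$ be independent positive semidefinite matrices of dimension at most $k$ and norm at most $y$, with $\sum_jEY_j\succeq\mu I$. Then $\sum_jY_j\succeq(\mu/2)I$ with probability at least $1-ke^{-\mu/(8y)}$.

## 3 Regularized Linear TD in Small Memory

In this section we develop the algorithm and prove its guarantee. We rescale rewards and weights so that $B=1$.

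The algorithm runs for $\Lambda$ epochs of $2N$ transitions each, where $N$ is the largest power of two not exceeding $n/(3\Lambda)$. It has a memory parameter $M$, which we take to satisfy $200\Lambda^4\le M\le N$, and a second integer parameter $1\le m\le M$.

### 3.1 Linear TD as Exponentiated Gradient

The L1TDAlt algorithm of [15] accumulates TD updates in a vector $v$ and obtains its weights by transforming $v$. We keep this arrangement, but use the exponentiated gradient transformation [9]:

$$w[i]=\frac{\sinh(\eta v[i])}{\sum_{j=1}^k\cosh(\eta v[j])}.\tag{4}$$

Then $\|w\|_1\le1$, and $v[i]=0$ implies $w[i]=0$. We update $v$ only on a *working set* $W$, so features outside $W$ take no space.

The initial working set consists of frequent features. We take $M\Lambda$ fresh states and draw at most one index from each, choosing $i$ with probability $\varphi_i(s)^2$. If $\|\varphi(s)\|_1\le1$ for all $s$, we use probability $|\varphi_i(s)|$ instead. We call this the *sparse case*; it includes normalized tile codings.

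Let $W_0$ be the set of all drawn indices, and let $U\subseteq W_0$ be those drawn from the first $m\Lambda$ states. Fewer than $m$ indices have draw probability above $1/m$, and each is missing from $U$ with probability at most $e^{-\Lambda}$. The same holds for $M$ and $W_0$. Hence, with probability at least $1-1/n$,

$$\|\varphi_i\|_\sigma^2\le\frac1m\quad(i\notin U),\qquad\text{and in the sparse case}\qquad E_\sigma|\varphi_i|\le\frac1M\quad(i\notin W_0).\tag{5}$$

Let $\varphi_U$ denote $\varphi$ with the coordinates outside $U$ set to zero. Let $\varphi^\circ$ denote $\varphi$ with the coordinates in $W_0$ set to zero.

### 3.2 Linear TD with Feature Admission

An infrequent feature can still carry a large weight, so the working set must be able to grow. We would like to admit a feature as soon as the updates it has missed add up to something large. We cannot apply (3) to a single running sketch of those updates, because each admission makes later updates depend on the sketch.

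We therefore use a separate sketch for each *dyadic interval*, meaning a set $\{(j-1)2^l+1,\dots,j2^l\}\subseteq\{1,\dots,N\}$. A sketch is read only when its interval ends. At most $\Lambda$ intervals are open at any time.

---

**Algorithm 1** Admit

**Input:** Time $t$, update $x_t$.
**State:** Working set $W$ (initially $W_0$), threshold $\tau$ (initially 7).

1. Create an independent CountSketch for each dyadic interval starting at $t$.
2. Add $x_t$ to the sketch of each dyadic interval containing $t$.
3. For each dyadic interval ending at $t$, and each $i\notin W$ in turn:
   - if the decoded coordinate $i$ exceeds $\tau$ in magnitude, add $i$ to $W$;
   - if $M$ features have now been admitted at the current threshold, double $\tau$.
4. Discard the sketches of the intervals ending at $t$.

---

Let $W_t$ be the working set just before step $t$. Define

$$G_I=\sum_{t\in I}x_t,\qquad\Gamma=\sum_I\|G_I\|_2^2,$$

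where $I$ ranges over all dyadic intervals.

**Lemma 2** *Suppose $\|x_t\|_2\le7$, and that $x_t$ depends on the sketches only through $W_1,\dots,W_t$. Then at most $M\Lambda$ features are admitted. With probability at least $1-1/n$, every feature $i$ satisfies*

$$\Big|\sum_{t:\,i\notin W_t}x_t[i]\Big|\le\Lambda\big(7+5\sqrt{\Gamma/M}\big).\tag{6}$$

PROOF Decoded values are at most $7N\sqrt k$. Admissions therefore occur at no more than $\Lambda$ thresholds, with at most $M$ admissions at each.

The vector $G_I$ is determined before the sketch of $I$ is read, so it is independent of that sketch's hash functions. There are fewer than $n$ intervals. By (3), with probability at least $1-1/n$, every decoded coordinate has error at most $\zeta=\sqrt{\Gamma/M}$. Assume that this holds.

Suppose $M$ features were admitted at a threshold $\tau\ge2\zeta$. Then $M$ distinct pairs $(I,i)$ would have $|G_I[i]|>\zeta$, giving $\Gamma>M\zeta^2=\Gamma$. So the threshold doubles only while it is below $2\zeta$, and it never exceeds $\max\{7,4\zeta\}$.

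If $i\in W_0$, the sum in (6) is empty. Otherwise let $t$ be the last step with $i\notin W_t$. The set $\{1,\dots,t-1\}$ is a disjoint union of fewer than $\Lambda$ dyadic intervals. Each was read without admitting $i$, so each has $|G_I[i]|\le7+5\zeta$. Step $t$ contributes at most 7 more. □

### 3.3 Two Modifications

To use Lemma 2 we must control $\Gamma$. The mean update to the features outside $W_0$ is $E_\sigma[\varphi^\circ h]$, where $h$ is the Bellman residual. In the sparse case this vector has norm at most $\|h\|_\sigma/\sqrt M$. Lemma 2 supplies a second factor $1/\sqrt M$. This leads to an inequality of the form $Q\lesssim\sqrt Q/M$, and so to the rate $1/M^2$.

In general, many small features can be nearly parallel, and the mean update can be much larger. Our first modification handles this with a few hashed features. Let $J=208M\Lambda$, and let $\omega_1,\dots,\omega_J\in\{\pm1\}^k$ be independent vectors, each with four-wise independent uniform entries. Each can be stored in $O(\log 2k)$ bits. Define

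$$\tilde\psi_j(s)=\omega_j^T\varphi^\circ(s)/\sqrt J,\qquad \psi(s)=\tilde\psi(s)\,\mathbf 1\{\|\tilde\psi(s)\|_2^2\le2\}.$$

In the sparse case we set $\psi=0$ instead.

**Lemma 3** *Suppose (5) holds. There is a number $\kappa\ge0$, depending on the $\omega_j$, such that $E\kappa^2\le C/M$ and*

$$\|E_\sigma[\varphi^\circ h]\|_2\le2\|E_\sigma[\psi h]\|_2+\kappa\|h\|_\sigma\qquad\text{for all }h\in L_2(\sigma).\tag{7}$$

PROOF In the sparse case, the Cauchy-Schwarz inequality and (5) give

$$\|E_\sigma[\varphi^\circ h]\|_2^2\le\sum_{i\notin W_0}E_\sigma|\varphi_i|\cdot E_\sigma[|\varphi_i|h^2]\le\|h\|_\sigma^2/M.$$

For the general case, work in the subspace of $L_2(\sigma)$ spanned by the coordinates of $\varphi^\circ$. Both $E_\sigma[\varphi^\circ h]$ and $E_\sigma[\tilde\psi h]$ depend only on the projection of $h$ onto this subspace. Let $K$ be the self-adjoint operator on it with $\langle h,Kh\rangle_\sigma=\|E_\sigma[\varphi^\circ h]\|_2^2$. Its trace is at most 1. Put

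$$D=K+I/M,\qquad y_j=D^{-1/2}(\omega_j^T\varphi^\circ).$$

Then $E[y_j\otimes y_j]=D^{-1/2}KD^{-1/2}$ and $E\|y_j\|_\sigma^2\le M$. So the event $\|y_j\|_\sigma^2>12M$ has probability at most $1/12$. Four-wise independence gives $E\langle y_j,h\rangle_\sigma^4\le3(E\langle y_j,h\rangle_\sigma^2)^2$. By Cauchy-Schwarz, that event contributes at most half of $E\langle y_j,h\rangle_\sigma^2$. Therefore

$$Y_j=(y_j\otimes y_j)\,\mathbf 1\{\|y_j\|_\sigma^2\le12M\}+D^{-1}/M$$

satisfies $EY_j\succeq I/2$ and $\|Y_j\|\le13M$.

By the matrix Chernoff bound, $J^{-1}\sum_jY_j\succeq I/4$ except with probability $ke^{-\Lambda}\le1/M$. Multiplying on both sides by $D^{1/2}$ gives

$$\|E_\sigma[\varphi^\circ h]\|_2^2\le4\|E_\sigma[\tilde\psi h]\|_2^2+3\|h\|_\sigma^2/M.$$

Thus (7) holds with $\kappa=\sqrt{3/M}+2(E_\sigma\|\tilde\psi-\psi\|_2^2)^{1/2}$. On the exceptional event it holds with $\kappa=1$.

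Finally, fix $s$. The variable $A=\|\tilde\psi(s)\|_2^2$ has mean at most 1 and variance at most $2/J$. Since $A\,\mathbf 1\{A>2\}\le2(A-EA)^2$, we get $E\|\tilde\psi(s)-\psi(s)\|_2^2\le4/J$. This proves $E\kappa^2\le C/M$. □

Each open dyadic interval $I$ keeps a weight vector $a_I$ for the hashed features. It is trained by projected TD in the Euclidean ball of radius

$$\rho=10\Lambda/\sqrt M.$$

This radius is chosen so that the progress made by the hashed weights cancels the first term of (7) in the analysis.

The second modification concerns the features in $U$, whose updates are the noisiest. Each epoch starts from an *anchor* function $f_0$, estimates its mean update on $U$, and uses that estimate as a control variate, as in streaming SVRG [4]. Algorithm 2 combines the pieces. In it, $\Pi_\rho$ is projection onto the ball of radius $\rho$.

---

**Algorithm 2** L1TDAdmit (one epoch)

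**Input:** Anchor $f_0$, step size $\eta$, sets $U$ and $W_0$, hashed features $\psi$.
**Output:** The function $f_t$, for an index $t\in\{1,\dots,N\}$ drawn uniformly in advance.

1. Let $b$ be the average of $\varphi_U(s)\delta(f_0)$ over $N$ fresh transitions.
2. Initialize $v=0$ and restart Algorithm 1.
3. For $t=1,\dots,N$:
   - Set $a_I=0$ for each dyadic interval $I$ starting at $t$.
   - Compute $w_t$ from (4). Let $a_t=\sum_{I\ni t}a_I$ and $f_t=\Phi w_t+a_t^T\psi$.
   - Obtain a transition $(s_t,r_t,s_t')$, and let $\delta_t=\delta(f_t)$ and $\delta_t^0=\delta(f_0)$.
   - Let $g_t=\varphi(s_t)\delta_t-\varphi_U(s_t)\delta_t^0+b$.
   - For $i\in W$, set $v[i]\leftarrow v[i]+g_t[i]$.
   - For $I\ni t$, set $a_I\leftarrow\Pi_\rho\big(a_I+(\eta/M)\psi(s_t)\delta_t\big)$.
   - Call Algorithm 1 with $x_t=\varphi^\circ(s_t)\delta_t$.

---

The first epoch has anchor 0, and each later epoch is anchored at the output of the one before. The final output is $\hat V$. In total, at most $M\Lambda+2N\Lambda\le n$ transitions are used.

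### 3.4 Convergence

Our guarantee uses the following assumptions, stated in the original scale.

**Assumption 1** *The transitions are independent, with $s\sim\sigma$.*

**Assumption 2** *$\|\varphi(s)\|_2\le1$ for every state $s$.*

**Assumption 3** *$|V|\le B$ and $|\xi|\le\nu$, where $0<\nu\le B$ are known.*

Assumption 1 is the sampling model of [15]. The bound on $V$ is automatic when $V=\Phi u$ with $\|u\|_1\le B$. With $B=1$, the parameters are

$$m^*=\big((1-\gamma)\sqrt N/\nu\big)^{2/3},\qquad m=\min\{M,\lceil m^*\rceil\},\qquad\eta=\min\big\{c_0,\ \nu^{-1}\sqrt{m/N}\big\},$$

where $c_0\le1/15$ is a small absolute constant.

**Theorem 1** *Under Assumptions 1–3, for every $n$ and $M$, there is a one-pass algorithm that uses at most $n$ transitions and $M\,\mathrm{polylog}(kn)$ bits and satisfies*

$$E\|\hat V-V\|_\sigma^2\le\frac{16\,\mathcal E}{1-\gamma}+C\Lambda^5\left[\frac{B^2}{(1-\gamma)M^2}+\left(\frac{\nu^2B}{(1-\gamma)^2n}\right)^{2/3}+\frac{B^2}{(1-\gamma)n}\right].\tag{8}$$

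*In the sparse case, $\hat V=\Phi w$, where $\|w\|_1\le B$ and $w$ has $M\,\mathrm{polylog}(kn)$ non-zero entries.*

PROOF Take $B=1$. If $n<1200\Lambda^5$, then $\hat V=0$ satisfies (8). Otherwise $N\ge n/(6\Lambda)\ge200\Lambda^4$, and we move $M$ into the range $[200\Lambda^4,N]$. Raising $M$ costs a polylogarithmic factor in memory, and the cost of lowering it is covered by the last term of (8). We then run the algorithm described above.

In every epoch $\|a_t\|_2\le\Lambda\rho$, so $|f_t|\le1+\sqrt2\Lambda\rho\le2$. It follows that $|\delta_t|\le7$ and $\|g_t\|_\infty\le15$. We condition on sets $U,W_0$ that satisfy (5). The remaining cases contribute at most $9/n$ to (8).

Fix an epoch, and let $u$ attain the minimum defining $\mathcal E$. Write

$$\bar Q=E\,\frac1N\sum_tQ(f_t),\qquad Q_0=E\,Q(f_0),\qquad \Theta=\frac1{M^2}+\frac{\nu}{\sqrt{mN}}+\frac{\nu^2m}{(1-\gamma)N}+\frac1N.$$

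Let $\bar w,\bar a,\bar f$ be the averages of $w_t,a_t,f_t$ over the epoch. Let $z=b-E_\sigma[\varphi_U(Tf_0-f_0)]$ be the error in $b$, and define

$$X=\sum_t\big[(u-w_t)^Tg_t-a_t^T\psi(s_t)\delta_t\big].$$

Given the past, the $t$-th summand has mean $\langle\Phi u-f_t,Tf_t-f_t\rangle_\sigma+(u-w_t)^Tz$. By (2),

$$\tfrac12\bar Q-\mathcal E\le EX/N+E[(\bar w-u)^Tz].\tag{9}$$

We will (a) bound $X$ on each sample path, (b) take its expectation, (c) bound the term involving $z$, (d) combine the epochs, and (e) count the memory.

For (a), let $\tilde g_t$ be $g_t$ with the coordinates outside $W_t$ set to zero, and let $v_t$ be the value of $v$ before step $t$. Put

$$F_t=\sum_i\cosh(\eta v_t[i]),\qquad\pi_t[i]=\cosh(\eta v_t[i])/F_t.$$

Since $e^x\le1+x+x^2$ for $|x|\le1$,

$$\log F_{t+1}\le\log F_t+\eta\,w_t^T\tilde g_t+\eta^2\sum_i\pi_t[i]g_t[i]^2.$$

Also $F_1=k$ and $\log F_{N+1}\ge\eta u^Tv_{N+1}-\log2$. Summing over $t$ gives

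$$\sum_t(u-w_t)^T\tilde g_t\le\frac\Lambda\eta+\eta\sum_{t,i}\pi_t[i]g_t[i]^2.\tag{10}$$

Outside $W_t$ we have $w_t[i]=0$ and $g_t[i]=x_t[i]$. So, on the event of Lemma 2,

$$\sum_t(u-w_t)^T(g_t-\tilde g_t)\le\Lambda\big(7+5\sqrt{\Gamma/M}\big).\tag{11}$$

Off that event the left side is at most $7N$, which adds at most 7 to $EX$.

Now let $G_I'=\sum_{t\in I}\psi(s_t)\delta_t$ and $\Gamma'=\sum_I\|G_I'\|_2^2$. Write $a_{I,t}$ for $a_I$ before step $t$. Expanding $\|a_{I,t+1}-c_I\|_2^2$ gives the usual projected gradient inequality, which holds simultaneously for all $\|c_I\|_2\le\rho$:

$$c_I^TG_I'-\sum_{t\in I}a_{I,t}^T\psi(s_t)\delta_t\le\frac{M\|c_I\|_2^2}{2\eta}+\frac\eta M\sum_{t\in I}\delta_t^2.$$

Choose $c_I=\rho G_I'/\sqrt{\Gamma'}$, or $c_I=0$ if $\Gamma'=0$. Summing over $I$,

$$-\sum_ta_t^T\psi(s_t)\delta_t\le-\rho\sqrt{\Gamma'}+\frac{50\Lambda^2}\eta+\frac{\eta\Lambda}M\sum_t\delta_t^2.\tag{12}$$

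Adding (10), (11) and (12), we obtain

$$X\le\frac{C\Lambda^2}\eta+\eta\sum_t\Big(\sum_i\pi_t[i]g_t[i]^2+\frac\Lambda M\delta_t^2\Big)+\frac{5\Lambda}{\sqrt M}\big(\sqrt\Gamma-2\sqrt{\Gamma'}\big).\tag{13}$$

For (b), we first bound the squared terms. Given the past, (1) and (5) give these bounds on conditional means:

- $\delta_t^2$ has mean at most $2\nu^2+4Q(f_t)$;
- for $i\notin U$, $g_t[i]^2$ has mean at most $2\nu^2/m+4Q(f_t)$;
- for $i\in U$, $g_t[i]^2$ has mean at most $6Q(f_t)+6Q(f_0)+3\|b\|_2^2$, because $\xi$ cancels in $\delta_t-\delta_t^0$.

Moreover $E\|b\|_2^2\le2Q_0+(2\nu^2+4Q_0)/N$, and $\pi_t$ is a probability vector determined by the past. The middle term of (13) therefore has mean at most $C\eta N(\Lambda\nu^2/m+\bar Q+Q_0)$.

For the last term of (13), put $h_I=\sum_{t\in I}(Tf_t-f_t)$. Then

$$G_I=E_\sigma[\varphi^\circ h_I]+Z_I,\qquad G_I'=E_\sigma[\psi h_I]+Z_I',$$

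where $Z_I$ and $Z_I'$ are sums of martingale differences. Lemma 3 holds for all functions at once, so it applies to $h_I$ even though $h_I$ depends on $\psi$. It gives

$$\|G_I\|_2\le2\|G_I'\|_2+\|Z_I\|_2+2\|Z_I'\|_2+\kappa\|h_I\|_\sigma.\tag{14}$$

Each time lies in at most $\Lambda$ dyadic intervals, whose lengths sum to less than $2N$. Hence

$$E\sum_I\big(\|Z_I\|_2^2+\|Z_I'\|_2^2\big)\le C\Lambda N(\nu^2+\bar Q),$$

$$\sum_I\|h_I\|_\sigma^2\le\sum_I|I|\sum_{t\in I}\|Tf_t-f_t\|_\sigma^2\le4N\sum_tQ(f_t).$$

Apply Minkowski's inequality over $I$ to (14), and then Cauchy-Schwarz to the expectations:

$$E\big(\sqrt\Gamma-2\sqrt{\Gamma'}\big)\le C\sqrt{\Lambda N(\nu^2+\bar Q)}+CN\sqrt{\bar Q/M}.$$

We conclude that

$$\frac{EX}N\le C\left[\frac{\Lambda^2}{\eta N}+\frac{\eta\Lambda\nu^2}m+\eta(\bar Q+Q_0)+\Lambda^{3/2}\sqrt{\frac{\nu^2+\bar Q}{MN}}+\frac{\Lambda\sqrt{\bar Q}}M\right].$$

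This constant $C$ does not depend on $c_0$, so we may fix $c_0$ with $Cc_0\le1/16$. Substituting $\eta$, and using $M\ge\Lambda^4$ and the arithmetic-geometric mean inequality, gives

$$EX/N\le\bar Q/8+Q_0/16+C\Lambda^2\Theta.\tag{15}$$

For (c), write $z=z^\xi-z^\Delta$, following the split $\delta(f_0)=\xi-\Delta(f_0)$. Both parts are averages of $N$ centered vectors that are independent given $f_0$. Since $E\|z^\Delta\|_2^2\le2Q_0/N$ and $\|\bar w-u\|_2\le2$, the contribution of $z^\Delta$ is at most $Q_0/16+C/N$.

The same argument would be too crude for $z^\xi$, so we represent this vector by a function. Let

$$\Sigma=E_\sigma[\varphi_U\varphi_U^T],\qquad y=(\Sigma+I/N)^{-1}z^\xi,\qquad h=y^T\varphi_U.$$

The covariance of $z^\xi$ is at most $\nu^2\Sigma/N$, and $\Sigma$ has rank at most $m\Lambda$. Thus

$$E\big(\|h\|_\sigma^2+\|y\|_2^2/N\big)=E[y^Tz^\xi]\le\nu^2m\Lambda/N.\tag{16}$$

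With $x=\bar w-u$, we have

$$x^Tz^\xi=\langle x^T\varphi_U,h\rangle_\sigma+x^Ty/N,\qquad x^T\varphi_U=(\bar f-\Phi u)-\sum_{i\notin U}x[i]\varphi_i-\bar a^T\psi.$$

It follows that

$$x^Tz^\xi\le\|\bar f-\Phi u\|_\sigma\|h\|_\sigma+\frac{2\|y\|_2}N+2\max_{i\notin U}|\langle\varphi_i,h\rangle_\sigma|+\Lambda\rho\|E_\sigma[\psi h]\|_2.\tag{17}$$

By (1), $E\|\bar f-\Phi u\|_\sigma^2\le2\bar Q/(1-\gamma)+2\mathcal E$. Together with (16), this bounds the mean of the first two terms of (17) by $\bar Q/8+\mathcal E+C\Lambda\Theta$.

For the other two terms, fix any function $\chi$, and put

$$\lambda=(\Sigma+I/N)^{-1}E_\sigma[\varphi_U\chi],\qquad\tilde\chi=\lambda^T\varphi_U.$$

Then $\langle\chi,h\rangle_\sigma$ is the average of $\xi\tilde\chi(s)$ over the $N$ transitions used for $b$. The identity $\|\tilde\chi\|_\sigma^2+\|\lambda\|_2^2/N=\langle\tilde\chi,\chi\rangle_\sigma$ implies

$$\|\tilde\chi\|_\sigma\le\|\chi\|_\sigma,\qquad\sup_s|\tilde\chi(s)|\le\sqrt N\|\chi\|_\sigma.$$

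So the summands are independent and centered, with variance at most $\nu^2\|\chi\|_\sigma^2$ and magnitude at most $\nu\sqrt N\|\chi\|_\sigma$. Bernstein's inequality, a union bound and (5) give

$$E\max_{i\notin U}|\langle\varphi_i,h\rangle_\sigma|\le C\Lambda\nu/\sqrt{mN}.$$

Taking $\chi=\psi_j$ and summing variances gives $E\|E_\sigma[\psi h]\|_2^2\le2\nu^2/N$. Since $\Lambda\rho=10\Lambda^2/\sqrt M$, we have shown

$$E[(\bar w-u)^Tz]\le\bar Q/8+Q_0/16+\mathcal E+C\Lambda^2\Theta.\tag{18}$$

For (d), substitute (15) and (18) into (9) to get

$$\bar Q\le Q_0/2+8\mathcal E+C\Lambda^2\Theta.$$

The value $\bar Q$ of one epoch is the value $Q_0$ of the next, and $Q(0)\le2$. After $\Lambda$ epochs, (1) therefore gives

$$(1-\gamma)E\|\hat V-V\|_\sigma^2\le16\mathcal E+C\Lambda^2\Theta.$$

It remains to bound $\Theta$. Note that $(m^*)^{-2}=(\nu^2/((1-\gamma)^2N))^{2/3}$. If $m^*<1$, then (8) follows from $|\hat V-V|\le3$. Otherwise $\min\{M,m^*\}\le m\le2m^*$, so

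$$\frac\nu{\sqrt{mN}}=\frac{1-\gamma}{m^{1/2}(m^*)^{3/2}}\le\frac1{M^2}+\frac{1-\gamma}{(m^*)^2},\qquad\frac{\nu^2m}{(1-\gamma)N}\le\frac{2(1-\gamma)}{(m^*)^2}.$$

With $N\ge n/(6\Lambda)$, this proves (8).

For (e), the working set has at most $2M\Lambda$ elements. The open sketches, open vectors $a_I$, hash seeds, anchor and vector $b$ occupy $O(M\Lambda^2)$ numbers. All stored real numbers, and $1/\eta$, are bounded by a polynomial in $kn$. Round them toward zero after each update, to a grid of mesh $(kn)^{-C}$. For large enough $C$, this changes $b$, the sketch errors, and inequalities (10) and (12) by at most $n^{-2}$. The proof is otherwise unchanged, so $O(\Lambda)$ bits per number suffice. In the sparse case $\psi=0$, so $\hat V=\Phi w$ with $w$ supported on the working set. □

The factor of order $1/(1-\gamma)$ multiplying $\mathcal E$ also appears in the classical bound for linear TD with unlimited memory [21]. For a single trajectory of a mixing chain, keeping one transition in every $O(t_{\rm mix}\log n)$ reproduces Assumption 1 up to total variation $1/n$.

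Algorithm 1 as written scans all $k$ features, but in the sparse case this can be avoided. Suppose at most $A$ features are non-zero in any state and that they can be listed directly. Intervals shorter than $M/A$ can then be stored exactly. For longer intervals, the sketch of Larsen et al. [12] lists in time $M\,\mathrm{polylog}(kn)$ a set containing all coordinates above $\|G_I\|_2/\sqrt M$. Decoding the other coordinates as zero preserves (3). The amortized cost becomes $A\,\mathrm{polylog}(kn)$ arithmetic operations per transition.

## 4 Lower Bounds

We now examine three problems. The first shows that the two main terms of (8) are needed, apart from the horizon factor in the memory term. The second separates our algorithm from soft-thresholding and hashing. The third shows that Assumption 2 cannot be weakened to a larger $p$-norm.

We use one standard fact. If $X$ is uniform on $\{\pm1\}^d$ and $Y$ is any random variable, then

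$$\sum_jE\big(E[X_j|Y]^2\big)\le2\sum_jI(X_j;Y)\le2I(X;Y),\tag{19}$$

where information is measured in nats. The first step is Pinsker's inequality, and the second uses the independence of the $X_j$. In applying (19) we condition on the algorithm's random seed.

### 4.1 Random Signs

Take $d$ absorbing states, the uniform distribution $\sigma$, and one indicator feature per state. Let $V(j)=BX_j/d$ with $X$ uniform on $\{\pm1\}^d$. Then $\mathcal E=0$.

**Theorem 2** *For every algorithm with $M\ge1$ bits and $n\ge B/\nu$ transitions, there is a problem with indicator features, satisfying Assumptions 1–3 and $\mathcal E=0$, on which*

$$E\|\hat V-V\|_\sigma^2\ge c\left[\frac{B^2}{M^2}+\min\left\{B^2,\left(\frac{\nu^2B}{(1-\gamma)^2n}\right)^{2/3}\right\}\right].$$

PROOF Let $Y$ be the final memory. The conditional mean is the best estimate of $V$, so (19) gives

$$E\|\hat V-V\|_\sigma^2\ge\frac{B^2}{d^2}\Big(1-\frac{2I(X;Y)}d\Big).$$

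This is at least $B^2/(2d^2)$ whenever $I(X;Y)\le d/4$.

For the first term, use the noiseless rewards $(1-\gamma)V(s)$ and take $d=4M$.

For the second, let the rewards be $\pm\nu/2$ with mean $(1-\gamma)V(s)$, and take

$$d=\big\lceil(16n(1-\gamma)^2B^2/\nu^2)^{1/3}\big\rceil.$$

The reward signs have bias $\theta=2(1-\gamma)B/(d\nu)$, which is at most 1 because $n\ge B/\nu$. Each has divergence at most $\theta^2$ from a fair sign. Hence $I(X;Y)\le n\theta^2\le d/4$.

The harder of the two problems gives the stated bound. □

### 4.2 A Single Valuable State

Keep the same states and features. Let $V$ equal $B$ at one state $j$ and zero elsewhere. Let $r=(1-\gamma)V(s)\pm B$ with an independent fair sign, so that $\nu=B$ and $\mathcal E=0$.

Hashing, random projection and pruning by frequency all choose a linear space of functions without looking at the rewards. If that space has dimension $M$ and $d=2M$, the squared distance from $V$ to the space, averaged over $j$, is

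$$\frac{B^2}d\Big(1-\frac Md\Big)=\frac{B^2}{4M}.$$

No method of training within the space can do better.

Soft-thresholding does use the rewards, but has the same limitation. The L1TD algorithm of [15] starts at $w=0$ and performs

$$w\leftarrow\Psi_{\alpha\beta}\big(w+\alpha\varphi(s)\delta(\Phi w)\big),$$

where $\Psi_{\alpha\beta}$ moves each coordinate a distance $\alpha\beta$ toward zero, stopping there.

**Theorem 3** *Let $d$ be a multiple of 4. For every $\alpha\in(0,1]$, $\beta\ge0$ and $t\ge d/4$, the L1TD weights after $t$ steps either have expected squared error at least $B^2/(2d)$, or have at least $d/10$ non-zero entries in expectation.*

PROOF Suppose $\beta\ge4B/d$. The positive part $y$ of $w[j]$ satisfies

$$y_{\rm new}\le\max\{0,\ y+2\alpha B\,\mathbf 1\{s=j\}-\alpha\beta\}.$$

So $w[j]$ can be positive only if, for some $l$, state $j$ makes up more than a fraction $2/d$ of the last $l$ visits. These fractions form a reverse martingale with mean $1/d$. By Doob's inequality the event has probability at most $1/2$. Outside it, the squared error is at least $B^2/d$.

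Now suppose $\beta<4B/d$. Each state is visited in the last $d/4$ steps with probability at least $1-e^{-1/4}>1/5$. At its last visit, the reward noise makes its weight at least $\alpha B$ in magnitude before thresholding, with conditional probability at least $1/2$. The shrinkage from then on totals at most $\alpha\beta d/4<\alpha B$. So each weight is non-zero with probability at least $1/10$. □

With $M$ weights, all of these methods therefore have worst-case squared error of order at least $B^2/M$. For fixed $\gamma$, Theorem 1 achieves $B^2/M^2$ up to logarithms.

### 4.3 Dense Features

Fix $p\ge2$ and $d\ge2^p$, and put $\theta=d^{-1/p}$. Let $s$ and $s'$ be independent and uniform on $\{\pm1\}^d$. Let $\varphi(s)=\theta s$, so that $\|\varphi(s)\|_p=1$. In problem $j$, the reward is $\pm1$ with mean $\theta s[j]$, and thus $V=\varphi_j$. This is Shamir's hide-and-seek problem [16], and we include a short proof of the bound we need.

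**Theorem 4** *An algorithm with $M$ bits and $n$ transitions that achieves $E\|\hat V-V\|_\sigma^2\le\theta^2/8$ on all $d$ problems has $nM\ge\theta^{-p-2}/4$.*

PROOF Let $P_j$ be the law of the memory sequence $Y_1,\dots,Y_n$ in problem $j$. Let $P_0$ be its law when the rewards are independent fair signs. Given the earlier memories, the likelihood ratio of $Y_t$ is $1+\theta\mu_{tj}$, where

$$\mu_{tj}=E_0\big[r_ts_t[j]\ \big|\ Y_1,\dots,Y_t\big].$$

Under $P_0$, the vector $r_ts_t$ is uniform and independent of the past. So $E_0\mu_{tj}=0$, and (19) gives $\sum_jE_0\mu_{tj}^2\le2M$. Since $-\log(1+x)\le-x+x^2$ for $|x|\le1/2$,

$$\frac1d\sum_j\mathrm{KL}(P_0\|P_j)\le\frac{2nM\theta^2}d.$$

The functions $\varphi_j$ are at distance $\sqrt2\theta$ from one another. By Markov's inequality, the one nearest to $\hat V$ identifies $j$ with probability at least $3/4$ under $P_j$. Under $P_0$, this probability averages to $1/d\le1/4$. The average total variation distance is therefore at least $1/2$. By Pinsker's inequality the average divergence is at least $1/2$, which gives $nM\ge d/(4\theta^2)$. □

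To interpret this bound, take $\gamma=0$, bounded rewards, and any features with $\|\varphi(s)\|_p\le1$. All but $l$ features have norm at most $l^{-1/p}$. The argument of Section 2.2 then gives error $l^{-1/2-1/p}$ with $2l$ weights. So an answer of accuracy $\epsilon$ takes $\tilde O(\epsilon^{-2p/(p+2)})$ bits. Least squares over the finite set of such answers uses $\tilde O(\epsilon^{-2-2p/(p+2)})$ samples.

By Theorem 4, a one-pass algorithm using that many samples needs $\tilde\Omega(\epsilon^{-p^2/(p+2)})$ bits. This exceeds the size of the answer by a polynomial factor exactly when $p>2$.

## 5 Related Work

The question studied here comes from Painter-Wakefield and Parr [15] and, in supervised learning, from Langford et al. [11]. Batch methods for L_1 regularized policy evaluation [5, 7, 10] store the samples or statistics for all features. Online methods for sparse TD [13] and sparse regression [1, 18] allow memory linear in the number of features. Feature hashing [22] and LSTD with random projections [6] reduce memory, but are subject to the first bound of Section 4.2.

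The closest earlier work is by Steinhardt and Duchi [17]. They prove a tradeoff between memory and samples for sparse regression, and give a sketch-based algorithm for features with identity covariance. Tai et al. [19] and Aghazadeh et al. [2] also combine sketches of gradient updates with a stored set of large weights. We take that combination from these papers. Theorem 1 adds a prediction guarantee for arbitrarily correlated features and bootstrapped targets, nearly optimal in memory and samples at once.

Hardt and Woodruff [8] showed that linear sketches can fail on adaptively chosen inputs. Using fresh sketches on a hierarchy of intervals is related to the difference estimators of Woodruff and Zhou [23]. The multiplicative update [9] and the control variate [4] are standard, as are the techniques behind Lemma 3 and Theorems 2 and 4. What we believe to be new is the admission bound (6), its cancellation against the hashed weights in (13), and the resulting guarantee.

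## 6 Conclusion

We have presented an online TD algorithm that, for any fixed discount factor and up to logarithms, learns an L_1 bounded value function at the minimax rate in the memory needed to describe the result. This improves quadratically on the memory of soft-thresholding and hashing, and requires no assumption on the correlations among features. For tile codings, the output is a sparse weight vector, and both time and space depend only logarithmically on the number of tiles.

The main remaining question is the role of the horizon. Our memory bound exceeds the lower bound by $1/\sqrt{1-\gamma}$, and we do not know whether this is a real cost of learning from one-step transitions.

## References

[1] A. Agarwal, S. Negahban, and M. J. Wainwright. Stochastic optimization and sparse statistical recovery: An optimal algorithm for high dimensions. arXiv:1207.4421, 2012.

[2] A. Aghazadeh, R. Spring, D. LeJeune, G. Dasarathy, A. Shrivastava, and R. Baraniuk. MISSION: Ultra large-scale feature selection using count-sketches. In *ICML*, 2018.

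[3] M. Charikar, K. Chen, and M. Farach-Colton. Finding frequent items in data streams. In *ICALP*, 2002.

[4] R. Frostig, R. Ge, S. M. Kakade, and A. Sidford. Competing with the empirical risk minimizer in a single pass. In *COLT*, 2015.

[5] M. Geist, B. Scherrer, A. Lazaric, and M. Ghavamzadeh. A Dantzig selector approach to temporal difference learning. In *ICML*, 2012.

[6] M. Ghavamzadeh, A. Lazaric, O.-A. Maillard, and R. Munos. LSTD with random projections. In *NIPS*, 2010.

[7] M. Ghavamzadeh, A. Lazaric, R. Munos, and M. Hoffman. Finite-sample analysis of Lasso-TD. In *ICML*, 2011.

[8] M. Hardt and D. P. Woodruff. How robust are linear sketches to adaptive inputs? In *STOC*, 2013.

[9] J. Kivinen and M. K. Warmuth. Exponentiated gradient versus gradient descent for linear predictors. *Information and Computation*, 132(1):1–63, 1997.

[10] J. Z. Kolter and A. Y. Ng. Regularization and feature selection in least-squares temporal difference learning. In *ICML*, 2009.

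[11] J. Langford, L. Li, and T. Zhang. Sparse online learning via truncated gradient. *Journal of Machine Learning Research*, 10:777–801, 2009.

[12] K. G. Larsen, J. Nelson, H. L. Nguyen, and M. Thorup. Heavy hitters via cluster-preserving clustering. In *FOCS*, 2016.

[13] S. Mahadevan and B. Liu. Sparse Q-learning with mirror descent. In *UAI*, 2012.

[14] Y. Makovoz. Random approximants and neural networks. *Journal of Approximation Theory*, 85(1):98–109, 1996.

[15] C. Painter-Wakefield and R. Parr. L_1 regularized linear temporal difference learning. Technical Report CS-2012-01, Duke University, 2012.

[16] O. Shamir. Fundamental limits of online and distributed algorithms for statistical learning and estimation. In *NIPS*, 2014.

[17] J. Steinhardt and J. Duchi. Minimax rates for memory-bounded sparse linear regression. In *COLT*, 2015.

[18] J. Steinhardt, S. Wager, and P. Liang. The statistics of streaming sparse regression. arXiv:1412.4182, 2014.

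[19] K. S. Tai, V. Sharan, P. Bailis, and G. Valiant. Sketching linear classifiers over data streams. In *SIGMOD*, 2018.

[20] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12(4):389–434, 2012.

[21] J. N. Tsitsiklis and B. Van Roy. An analysis of temporal-difference learning with function approximation. *IEEE Transactions on Automatic Control*, 42(5):674–690, 1997.

[22] K. Weinberger, A. Dasgupta, J. Langford, A. Smola, and J. Attenberg. Feature hashing for large scale multitask learning. In *ICML*, 2009.

[23] D. P. Woodruff and S. Zhou. Tight bounds for adversarially robust streams and sliding windows via difference estimators. In *FOCS*, 2021.
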